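# Planning Versus Anarchy in Undirected Greedy Routing Games

Claude

*Autonomous unpublished manuscript*

## Abstract

In the greedy routing reachability game of Lenzner and Machaira, agents located in $\mathbb R^D$ buy as few undirected edges as possible while keeping a greedy routing path to every other agent. Every Nash equilibrium has at most $2-1/K(D)$ times the optimal number of edges, where $K(D)$ is the kissing number. We ask whether a central planner, who may ignore stability but must run in polynomial time, can guarantee substantially more.

In every sufficiently large fixed dimension the answer is no. Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, the social optimum cannot be approximated within a factor of $2-O(\log K(D)/K(D))$. Assuming only $\mathsf P\ne\mathsf{NP}$, we exclude a factor of $2-K(D)^{-\Omega(1)}$. This contrasts with directed edges, for which the optimum is computable in polynomial time in every fixed dimension. We also prove that the price of anarchy is $2-\Theta(1/K(D))$ as $D$ grows. Thus, assuming $\mathsf{NP}\not\subseteq\mathsf{BPP}$, the worst-case guarantees of selfish agents and of efficient planners fall below 2 by the same amount, up to a factor of $O(\log K(D))$.

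## 1 Introduction

Greedy routing forwards a packet to a neighbor that is closer to its destination. A network in which this always succeeds is called *navigable*. Sparse navigable networks are useful in communication and in similarity search, and they can arise in two ways: a planner designs them, or the nodes buy the links they need.

Lenzner and Machaira [12] analyzed the second way. With directed edges, selfishness costs nothing. An undirected edge, however, can serve both of its endpoints, and selfish agents have no reason to prefer such edges. This loses a factor of less than 2.

The price of anarchy measures this loss against a planner with unlimited computing time. To decide whether coordination is worthwhile, one also has to know what a real planner could achieve. This leads to our question:

> *How much of the loss caused by selfishness can be recovered in polynomial time?*

There are reasons for optimism. In fixed dimension every agent needs only a constant number of edges, and an optimal choice for one agent can be found by exhaustive search. Many geometric covering problems admit approximation schemes in this regime. We show that, in the worst case and in large fixed dimension, almost none of the loss can be recovered under standard complexity assumptions. The difficulty lies in making the individually easy choices overlap.

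### 1.1 Model and Preliminaries

We use the undirected model of [12]. The agents form a finite set $\mathcal P\subset\mathbb R^D$ with $|\mathcal P|\ge2$. Each agent buys a set of incident undirected edges, and the network consists of all bought edges. A *greedy routing path* to $t$ is a path along which the Euclidean distance to $t$ strictly decreases. The cost of an agent is the number of edges it buys if it has a greedy routing path to every other agent, and $\infty$ otherwise. In a *Nash equilibrium* (NE) no agent can lower its cost by changing its own purchase.

We say that $x$ *helps $u$ with target $t$* if $\|x-t\|<\|u-t\|$. An agent with finite cost has a helping neighbor for every target. Conversely, if all agents have this property, then the network is navigable. If $u$ is a nearest neighbor of $t$, then only $t$ helps $u$ with $t$, so $u$ needs the edge $\{u,t\}$.

Let $\mathrm{OPT}(\mathcal P)$ be the minimum number of edges of a navigable network on $\mathcal P$. The price of anarchy $\mathrm{PoA}(D)$ is the supremum of $|E|/\mathrm{OPT}(\mathcal P)$ over all $\mathcal P\subset\mathbb R^D$ and all NE networks $(\mathcal P,E)$. An *$\alpha$-approximation* receives points with rational coordinates and returns a navigable network with at most $\alpha\,\mathrm{OPT}(\mathcal P)$ edges. In all statements about running time, $D$ is fixed.

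The *kissing number* $K(D)$ is the maximum number of unit vectors in $\mathbb R^D$ with pairwise distances at least 1. It satisfies $K(D)=2^{\Theta(D)}$ [5]. We write $[m]=\{1,\dots,m\}$. Constants hidden in approximation ratios are absolute.

### 1.2 Related Work

Games in which agents buy directed edges for greedy routing were studied by Gulyás et al. [9] and Berger et al. [2]. The work closest to ours is [12]. For undirected edges it proves $\mathrm{PoA}(D)\le2-1/K(D)$, gives a polynomial-time algorithm with the same ratio, and bounds the planar price of anarchy between $1.75$ and $1.8$. It shows that best responses are NP-hard to compute, but gives no hardness result for the social optimum.

For directed edges, the social optimum decomposes into one set cover instance per point. Conway et al. [4] and Khanna, Padaki and Waingarten [10] use this to obtain $O(\log|\mathcal P|)$-approximations, and they prove hardness of the same order. Such hardness cannot hold in fixed dimension unless $\mathsf P=\mathsf{NP}$, since there the directed problem is polynomial [12]. We know of no earlier hardness result for the undirected optimum in fixed dimension.

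Several of our tools are borrowed. Replicating a gadget until auxiliary edges become negligible is also used in the reductions for the directed problem. Representing sign patterns with few sign changes by polynomials goes back to Alon, Frankl and Rödl [1]. Projecting part of a spherical code to a lower dimension is a classical technique, see [3]. Our reduction starts from the two-prover games of Raz [14] and Feige [8]. We lower their degree by random sampling, following Dinitz, Kortsarz and Raz [6], Laekhanukit [11], and Lee and Manurangsi [13].

### 1.3 Our Contribution

For all sufficiently large $D$ we obtain the following lower bounds.

| | Upper bound [12] | Lower bound (this paper) |
|---|---|---|
| Price of anarchy | $2-1/K(D)$ | $2-O(1/K(D))$ |
| Approximation, if $\mathsf{NP}\not\subseteq\mathsf{BPP}$ | $2-1/K(D)$ | $2-O(\log K(D)/K(D))$ |
| Approximation, if $\mathsf P\ne\mathsf{NP}$ | $2-1/K(D)$ | $2-K(D)^{-\Omega(1)}$ |

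The first row is Theorem 2, and the other two are Theorem 4. The constants are very large, and we obtain nothing new for the plane.

Both theorems rest on a geometric construction (Theorem 1). It realizes any system of demands of the form "$u$ needs a neighbor in $C$ or a ticket of type $j$", provided that each $C$ is a union of boundedly many intervals. Apart from a constant number of coordinates, the whole space is used to keep the types apart, which allows $\Omega(K(D))$ types. We then encode a two-prover game by such demands. The number of intervals per demand does not depend on the soundness of the game, and this is what makes the hardness nearly tight.

## 2 Properties for Greedy Routing in Fixed Dimension

**Kissing Numbers.** The first lemma is due to Lenzner and Machaira [12]. We include a short proof.

**Lemma 1.** *We have $\mathrm{PoA}(D)\le2-1/K(D)$, and there is a polynomial-time $(2-1/K(D))$-approximation.*

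*Proof.* Let $E_0$ contain the edges from every point to its nearest neighbors. Every navigable network contains $E_0$, and $|E_0|\ge|\mathcal P|/2$. Let $\Phi(u)$ be a smallest set of points that, together with the $E_0$-neighbors of $u$, contains a helper for each target of $u$.

Scan the other points by increasing distance from $u$, and select each point with which no earlier selected point helps $u$. Seen from $u$, the selected points have pairwise angles of at least $60^\circ$, and the first one is a nearest neighbor. Hence $|\Phi(u)|\le K(D)-1$, and $\Phi(u)$ can be found in polynomial time. Moreover, $\varphi=\sum_u|\Phi(u)|\le2(K(D)-1)|E_0|$.

Counting degrees gives $\mathrm{OPT}\ge|E_0|+\varphi/2$. Adding to $E_0$ the edges from every $u$ to $\Phi(u)$ yields a navigable network with at most $|E_0|+\varphi$ edges. The same bound holds for a NE. Indeed, $u$ could replace its purchases outside $E_0$ by edges to $\Phi(u)$, since a greedy routing path from a helper never visits $u$. Finally, $(|E_0|+\varphi)/(|E_0|+\varphi/2)\le2-1/K(D)$. ∎

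Next, we show that giving up a few dimensions costs only a constant factor.

**Lemma 2.** *For every $j\ge1$ and all sufficiently large $D$, the space $\mathbb R^{D-j}$ contains at least $8^{-j}K(D)$ rational unit vectors with pairwise distances greater than 1.*

*Proof.* It suffices to treat $j=1$ and iterate. Take $K(D)$ unit vectors with pairwise inner products at most $1/2$, and a uniformly random unit vector $\nu$. For a unit vector $x$, the variable $\sqrt D\langle x,\nu\rangle$ converges in distribution to a standard normal, which lies in $[1,2]$ with probability greater than $1/8$. So for large $D$ and some $\nu$, at least $K(D)/8$ of the vectors have height $\langle x,\nu\rangle$ in $[1/\sqrt D,2/\sqrt D]\subset(0,1/2]$.

Project these vectors to $\nu^\perp$ and normalize them. Two vectors of heights $a,b$ then have inner product at most $(1/2-ab)/\sqrt{(1-a^2)(1-b^2)}$. This is less than $1/2$ exactly if $a^2+b^2+3a^2b^2<4ab$. That inequality holds because $a^2+b^2\le\frac52ab$ and $3a^2b^2\le\frac34ab$. Finally, rational points are dense in the sphere. ∎

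**Prescribing Who Helps Whom.** Fix $\rho$ and rational unit vectors $y_1,\dots,y_\kappa\in\mathbb R^d$ with pairwise distances greater than 1. Suppose we are given a set $X$ of *inner* points and a set $T$ of *outer* points, where each $t\in T$ has a *type* $\tau(t)\in[\kappa]$. Suppose also that we are given *scores* $A(x,t)=\langle p_x,q_t\rangle$ with $p_x,q_t\in\mathbb Z^\rho$. The *clusters* are $X$ and the type classes of $T$. Each cluster comes with a linear order, and its *path* joins consecutive points.

**Lemma 3.** *Rational positions in $\mathbb R^{d+\rho+4}$ with the following properties can be computed in polynomial time.*

1. *The path of a cluster is navigable on that cluster. Every point of a cluster except the first has its predecessor as its unique nearest neighbor.*
2. *Every inner point helps every outer point $t$ with all targets outside the cluster of $t$.*
3. *An outer point $t'$ helps an inner point with $t\in T$ if and only if $\tau(t')=\tau(t)$.*
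4. *An inner point $x'$ helps an inner point $x$ with $t\in T$ if $A(x',t)>A(x,t)$. It does not help if $A(x',t)<A(x,t)$.*

*Proof.* Fix a rational $\eta\in(0,1/4)$ with $1+2\eta^2<\|y_i-y_j\|^2$ for all $i\ne j$. Give the $i$-th point of a cluster of size $m$ the unit vector $w\in\mathbb R^2$ of angle $i^2/m^2$. For small $\varepsilon>0$, place the points in $\mathbb R^\rho\times\mathbb R^2\times\mathbb R^2\times\mathbb R^d$ at

$$x\mapsto\Big(\varepsilon p_x,\ \sqrt{\eta^2-\varepsilon^2\|p_x\|^2}\,w_x,\ 0,\ 0\Big),\qquad t\mapsto\Big(\varepsilon q_t,\ 0,\ \sqrt{\eta^2-\varepsilon^2\|q_t\|^2}\,w_t,\ y_{\tau(t)}\Big).$$

Then $\|x-t\|^2=1+2\eta^2-2\varepsilon^2A(x,t)$, which gives (4).

At $\varepsilon=0$, each cluster lies on a circular arc of radius $\eta$ and angle at most 1, with increasing gaps. Inner and outer points have distance $\sqrt{1+2\eta^2}$, and outer points of different types are farther apart than that. Hence (1)–(3) hold at $\varepsilon=0$, through strict inequalities whose slack is at least inverse polynomial in the number of points.

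Raising $\varepsilon$ from zero moves a point by at most $2\varepsilon\|p_x\|$ or $2\varepsilon\|q_t\|$. So a positive $\varepsilon$ of polynomial bit length preserves (1)–(3). Rounding the coordinates to polynomially many bits then preserves (1)–(4). ∎

**Demand Systems.** We now isolate the combinatorial problem that these point sets can express.

**Definition 1.** A *$(\kappa,h)$-system* consists of a vertex set $V=[n]$ with $n\ge2$ and a list of *demands* $(u,j,C)$. Here $u\in V$, $j\in[\kappa]$, and $C\subseteq V\setminus\{u\}$ is a union of at most $h$ intervals of integers. A *solution* consists of an undirected graph $(V,E)$ and sets $Z_u\subseteq[\kappa]$ of *tickets*, such that for every demand $(u,j,C)$ we have $j\in Z_u$ or $u$ has a neighbor in $C$. Its cost is $|E|+\sum_u|Z_u|$. The minimum cost is denoted by $\mathrm{opt}$.

Buying all tickets shows that $\mathrm{opt}\le\kappa n$.

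**Theorem 1.** *Fix $h$ and vectors $y_1,\dots,y_\kappa\in\mathbb R^d$ as above. Given a $(\kappa,h)$-system, one can compute in polynomial time a positive integer $M$ and a set $\mathcal P\subset\mathbb Q^{d+2h+14}$ with*
$$M^2\cdot\mathrm{opt}\ \le\ \mathrm{OPT}(\mathcal P)\ \le\ M^2(\mathrm{opt}+4n).$$

*Proof.* We simulate $M^2$ copies of the system using a number of outer points that is only linear in $M$.

*The points.* Repeat each demand $2\kappa n$ times, and give the resulting $L$ repetitions the distinct *slopes* $1,\dots,L$. Let $M=2L(L+1)+\kappa+1$. The construction is also valid for every larger $M$.

The inner points are:

- a *clone* $(v,z)$ for every $v\in V$ and every *layer* $z\in[M]^2$;
- a *guard* $g_v$ for every $v\in V$;
- one *hub* $o$.

Consider a repetition of the demand $(u,j,C)$ with slope $s$. For every line $z_2=sz_1+b$ that meets $[M]^2$, create an outer point $t$ of type $j$. In total, $|T|\le L(L+1)M$.

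*The scores.* For such a point $t$, write $C$ as a disjoint union of at most $h$ intervals $[\ell_i,r_i]$, and set
$$f_t(v)=-(v-u)^2\prod_i(2v-2\ell_i+1)(2v-2r_i-1).$$
Then $f_t(u)=0$, $f_t\ge1$ on $C$, and $f_t\le-1$ on the rest of $V$. With $B=2+2\max_{t,v}|f_t(v)|$, define
$$A((v,z),t)=2f_t(v)-B(z_2-sz_1-b)^2,\qquad A(g_v,t)=4f_t(v)-1,\qquad A(o,t)=-1.$$
These are inner products in dimension $\rho=2h+10$. The vector $q_t$ lists the $2h+3$ coefficients of $f_t$, the six coefficients of the quadratic in $z$, and the number $-1$. Apply Lemma 3.

There are three cases for a clone $(v,z)$.

- If $z$ lies on the line of $t$ and $v=u$, its score is 0. We then call $t$ *critical* for the clone.
- If $z$ lies on the line of $t$ and $v\in C$, its score is positive and smaller than that of $g_v$.
- Otherwise, its score is at most $-2$, and thus smaller than that of the hub.

The clone $(u,z)$ has exactly one critical target for each repetition of each demand of $u$. The lines of these targets have distinct slopes, so they meet only in $z$. Lemma 3 therefore gives the following.

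> **(∗)** A clone in another layer helps $(u,z)$ with at most one of its critical targets. Any other point that helps $(u,z)$ with a critical target of the demand $(u,j,C)$ is an outer point of type $j$, or is $(v,z)$ or $g_v$ for some $v\in C$.

*Upper bound.* Copy an optimal graph $E$ into every layer. For each ticket $j\in Z_u$, join every clone of $u$ to an outer point of type $j$. Join every clone $(v,z)$ to $g_v$ and to $o$. Join every guard to one outer point of each type that occurs, and join $o$ to all outer points. Finally, add all cluster paths.

Targets in a point's own cluster are handled by the paths. For outer points, all other targets are handled by the hub. Guards and the hub have a neighbor of every type. A clone is helped with its critical targets because the demands are satisfied, and with all other outer points by its guard or the hub. So the network is navigable. Its number of edges is at most
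$$M^2(\mathrm{opt}+3n)+(\kappa+1)n+2|T|\le M^2(\mathrm{opt}+4n).$$

*Lower bound.* Take a navigable network. Charge each edge between two different layers half to each of them. Charge every other edge at a clone fully to the layer of that clone. We show that each layer $z$ is charged at least $\mathrm{opt}$.

Let $E$ contain the pairs $\{u,v\}$ with $u\neq v$ for which $(u,z)$ is adjacent to $(v,z)$ or to $g_v$. Let $Z_u$ be the set of types of the outer neighbors of $(u,z)$. The charge of $z$ is at least $|E|+\sum_u|Z_u|$, so we are done if this is a solution. Otherwise some demand of some $u$ is violated. By (∗), its $2\kappa n$ critical targets force $(u,z)$ to have $2\kappa n$ neighbors in other layers. The charge is then at least $\kappa n\ge\mathrm{opt}$. ∎

## 3 Greedy Routing: Selfish Agents

We first apply the construction to a simple system, and obtain equilibria in which almost every edge is bought by an agent that could have shared one.

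**Theorem 2.** *As $D\to\infty$, we have $\mathrm{PoA}(D)=2-\Theta(1/K(D))$.*

*Proof.* The upper bound is Lemma 1. For large $D$, Lemma 2 gives $k\ge8^{-16}K(D)$ suitable vectors in $\mathbb R^{D-16}$. We show that $\mathrm{PoA}(D)\ge2-10/(k+6)$.

Consider the $(k,1)$-system on $V=[2k]$ with the demands $(i,j,\{k+j\})$ and $(k+i,j,\{j\})$ for all $i,j\in[k]$. Build the point set of Theorem 1 in $\mathbb R^D$ with a large $M$, but without guards. Order the clones lexicographically by $(v,z)$ and put the hub last. Consecutive clones then lie in different layers. There are $m=2kM^2$ clones, and $|T|/m\to0$ as $M\to\infty$.

*A sparse network.* In every layer, take the complete bipartite graph between $[k]$ and $V\setminus[k]$. Join the hub to all points, and add the cluster paths. The clones of $j$ and $k+j$ have positive scores only for outer points of type $j$. Join each of them to one such point, which takes over the role of the guard. As in Theorem 1, the network is navigable. Hence
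$$\mathrm{OPT}\le m(k/2+3)+2|T|.$$

*An equilibrium.* Every path edge is bought by its earlier endpoint. Every clone also buys an edge to one outer point of each type. As $m\ge|T|$, we can choose these edges so that every outer point receives one. Finally, the hub buys a smallest set of edges that gives it a helping neighbor for every target. By Lemma 3(1)–(3), the network is navigable.

The hub plays a best response by construction. By Lemma 3(1), every path edge is needed by its buyer. Outer points buy nothing else, so they play best responses too.

Now consider a clone. The only edges that others buy to it come from its predecessor and possibly from the hub, and it must buy the edge to its successor. By (∗), these neighbors together help with at most two critical targets. Each of its $k$ demands has $4k^2>2$ critical targets, so each demand needs a further helper. These demands have distinct types and disjoint sets $C$. Thus, by (∗), no point helps with critical targets of two different demands. The clone must therefore buy at least $k+1$ edges, and it buys exactly that many.

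The profile is a NE with at least $m(k+1)$ edges. Letting $M\to\infty$ gives
$$\mathrm{PoA}(D)\ge\frac{k+1}{k/2+3}=2-\frac{10}{k+6}.\qquad∎$$

## 4 Greedy Routing: Central Planning

In Section 3 the shared edges are easy to find. We now hide them in a two-prover game.

### 4.1 Encoding a Two-Prover Game

Consider a 3-CNF formula in which every clause has three distinct variables and every variable occurs in exactly five clauses. For $r\ge1$, define a bipartite graph $\Gamma_r$ as follows. Its left vertices are the $r$-tuples of clauses, and its right vertices are the $r$-tuples of variables. For each *position vector* $\xi\in\mathbb Z_3^r$, a left vertex has an edge to the tuple of its variables at the positions $\xi$. This graph is simple and biregular.

A *label* of a left vertex selects a satisfying assignment for each of its clauses. A label of a right vertex is an element of $\mathbb Z_2^r$. So every vertex has at most $7^r$ labels. On each incident edge a label has a *value* in $\mathbb Z_2^r$. For a left label this is its restriction to the positions of the edge, and for a right label it is the label itself. An edge is *satisfied* if its two values agree. A satisfying assignment of the formula induces a labeling that satisfies all edges.

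**Theorem 3 (Raz [14], Feige [8, Section 2]).** *There is a constant $\gamma\in(0,1]$ such that it is NP-hard to distinguish the following cases.*

- *YES: the formula is satisfiable.*
- *NO: for every $r$, every labeling satisfies at most a $2^{-\gamma r}$ fraction of the edges of $\Gamma_r$.*

**Definition 2.** A *block graph* is a simple bipartite graph whose vertices, called *blocks*, are copies of vertices of $\Gamma_r$, and whose edges, called *links*, are copies of the corresponding edges. The links at each block are partitioned into *bundles*. At a left block, a bundle consists of three links with position vectors $\xi$, $\xi+(1,\dots,1)$ and $\xi+(2,\dots,2)$. At a right block, each link is a bundle by itself.

Note that a label is determined by its values on any one bundle.

Let $Q=2^r$, and let $\Lambda$ be the number of links. We identify the blocks with disjoint intervals of $Q$ integers that partition $V=[n]$. For $u\in V$, let $\deg(u)$ be the number of links at its block, and let $\deg(F)=\sum_{u\in F}\deg(u)$. With $W=Q\Lambda$ we have $\deg(V)=2W$.

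A *wiring* chooses two bijections $\pi_\lambda:U\to\mathbb Z_2^r$ and $\pi'_\lambda:U'\to\mathbb Z_2^r$ for each link $\lambda$ between a left block $U$ and a right block $U'$. The pair $u\in U$, $u'\in U'$ gets the *color* $\pi_\lambda(u)+\pi'_\lambda(u')$.

A *vertex labeling* gives each $u\in V$ a label of its block. Different vertices of one block may get different labels. Along each link at its block, a vertex $u$ with label $\sigma$ *points* to the unique vertex of the other block for which the color of the pair equals the value of $\sigma$. Let $\mathrm{Out}(u,\sigma)$ be the set of these $\deg(u)$ vertices. Two vertices that point to each other form a *mutual pair*.

**Definition 3.** A wiring is *$\Delta$-good* if, under every vertex labeling, there are at most $\Delta$ mutual pairs and every $F\subseteq V$ receives at most $15\deg(F)+\Delta$ pointers.

The next lemma is the core of the reduction. Its demands force each vertex either to follow one label on all links or to be incident to many more edges and tickets.

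**Lemma 4.** *Fix $r$ and $\beta$. From a wired block graph with at most $\beta$ bundles per block, one can compute in polynomial time a $(54\beta,6000)$-system on $V$ with the following properties.*

*(a) If the formula is satisfiable, then $\mathrm{opt}\le W$.*

*(b) If the wiring is $\Delta$-good, then $\mathrm{opt}\ge2W-2\Delta$.*

*Proof.* For each $u$, reserve disjoint sets of 54 types for the bundles of its block. Fix $u$ and one such bundle, and let $Y$ be the union of the at most three blocks at the other ends of its links. For each $R\subseteq Y$ with $|R|\le53$, let
$$\Sigma(R)=\{\sigma:\ \mathrm{Out}(u,\sigma)\cap Y\subseteq R\}.$$
A label is determined by its pointers into $Y$, of which there is one per block. Hence $|\Sigma(R)|\le(53/3)^3<5600$.

For every choice of vertices $v_\sigma\in\mathrm{Out}(u,\sigma)$, one for each $\sigma\in\Sigma(R)$, form the set
$$C=(Y\setminus R)\cup\{v_\sigma:\sigma\in\Sigma(R)\}.$$
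Add the demand $(u,j,C)$ for each of the 54 types $j$ reserved for the bundle. The set $C$ is a union of at most $3+53+5600<6000$ intervals. The number of demands per vertex is bounded in terms of $r$ and $\beta$.

(a) Every set $\mathrm{Out}(u,\sigma)$ meets every such $C$: it contains $v_\sigma$ if $\sigma\in\Sigma(R)$, and it meets $Y\setminus R$ otherwise. Label all vertices according to a satisfying assignment. Then every pointer belongs to a mutual pair, and the $W$ mutual pairs form a solution without tickets.

(b) Take a solution with graph $E$, and let $N_E(u)$ be the neighborhood of $u$. Call $u$ *honest* if $\mathrm{Out}(u,\sigma)\subseteq N_E(u)$ for some label $\sigma$. We claim that every dishonest $u$ satisfies
$$|N_E(u)|+|Z_u|\ge18\deg(u).\tag{1}$$

Suppose not. The block of $u$ has at least $\deg(u)/3$ bundles. Their sets $Y$ are disjoint, and so are their sets of reserved types. So for some bundle, the neighbors of $u$ in $Y$ and its tickets of the reserved types number at most 53 in total. Take $R=N_E(u)\cap Y$ and a reserved type $j\notin Z_u$. As $u$ is dishonest, we can choose $v_\sigma\in\mathrm{Out}(u,\sigma)\setminus N_E(u)$ for all $\sigma\in\Sigma(R)$. The resulting demand is violated, which proves (1).

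Give each honest vertex a label witnessing its honesty, and label the others arbitrarily. Let $E_1\subseteq E$ consist of the edges along which an honest vertex points. Only mutual pairs can be counted twice, so
$$|E_1|\ge\sum_{u\text{ honest}}\deg(u)-\Delta.$$

Let $F$ be the set of vertices $u$ that receive more than $16\deg(u)$ pointers. Then $16\deg(F)\le15\deg(F)+\Delta$, so $\deg(F)\le\Delta$.

A dishonest vertex $u\notin F$ is incident to at most $16\deg(u)$ edges of $E_1$. By (1), its other edges and its tickets number at least $2\deg(u)$. Each such edge is counted by at most two vertices. The cost of the solution is therefore at least
$$|E_1|+\sum_{u\notin F\text{ dishonest}}\deg(u)\ \ge\ \deg(V)-\Delta-\deg(F)\ \ge\ 2W-2\Delta.\qquad∎$$

### 4.2 Random Wirings and Sparse Block Graphs

Given a vertex labeling, consider for each link the fraction of the $Q^2$ pairs between its blocks whose two labels have equal values on that link. The sum of these fractions over all links is the *agreement* $a$ of the labeling. It equals the expected number of satisfied links when every block adopts the label of a uniformly random member.

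**Lemma 5.** *Let $rn\ge5$, and choose all bijections of the wiring independently and uniformly. With probability at least $0.9$, every vertex labeling has at most $15Qa+5rn$ mutual pairs, and sends at most $15\deg(F)+10rn$ pointers to every $F\subseteq V$.*

The proof does not use bundles. It applies to any simple bipartite graph of blocks with at most $7^r$ labels per block.

*Proof.* We first derive a tail bound. Suppose that at most $\mu Q$ triples $(\lambda,u',g)$ are *marked*. Call a marked triple *hit* if $\pi'_\lambda(u')=g$. Since $Q!/(Q-i)!\ge(Q/e)^i$ for $0\le i\le Q$, any $j$ given triples are all hit with probability at most $(e/Q)^j$. So for a positive integer $j\ge15\mu$,
$$\Pr[\text{at least }j\text{ hits}]\le\Big(\frac{e\mu Q}{j}\Big)^j\Big(\frac eQ\Big)^j\le2^{-j}.$$
In particular, more than $15\mu+5rn$ hits occur with probability at most $2^{-5rn}$.

Fix a vertex labeling and condition on all $\pi_\lambda$. Let $u$ and $u'$ lie in the left and right block of $\lambda$, and let $c$ be the value of the label of $u'$. Then $u'$ points to $u$ exactly if $\pi'_\lambda(u')=c-\pi_\lambda(u)$. This associates a distinct triple with each pair $(u,u')$.

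First mark the triples of the pairs with equal values. The hits are the mutual pairs, and we may take $\mu=Qa$. Next, for a set $F$ of left vertices, mark instead the triples with $u\in F$. The hits are the pointers into $F$, and we may take $\mu=\deg(F)$. Sets of right vertices are treated symmetrically.

Over all labelings there are at most $7^{rn}2^{n+1}\le2^{4rn+1}$ such events. All the bounds therefore hold with probability at least $1-2^{1-rn}\ge0.9$. For a general set $F$, add the bounds for its two sides. ∎

The number of available types limits the number of bundles per block. We reduce this number by the sampling method of [6, 11, 13], applied to whole bundles.

**Lemma 6.** *Fix $k\ge30$ and let $r=\lceil\gamma^{-1}\log_2k\rceil$. In randomized polynomial time one can compute a block graph with $N$ blocks on each side, for some $N$, and at most $6k$ bundles per block, such that each of the following holds with probability at least $0.9$.*

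*(a) $\Lambda\ge kN$.*

*(b) In the NO case, every labeling of the blocks satisfies at most $54rN$ links.*

*Proof.* Create $N$ blocks on each side, copying all vertices on one side of $\Gamma_r$ equally often and at least $9k^2$ times. Every left block independently draws $k$ bundles. To draw a bundle, it chooses $\xi$ uniformly and links to a uniform copy of each of the three corresponding right vertices. These three vertices are distinct. By biregularity, every right block has expected degree $3k$.

Now delete every drawn bundle that contains a link parallel to another link, or a link to a right block of degree greater than $6k$. What remains is a block graph with at most $6k$ bundles per block.

(a) Condition on one drawn bundle. The number of other links at one of its right blocks is a sum of independent indicators with mean at most $3k$. By Chebyshev's inequality, it reaches $6k$ with probability at most $1/(3k)$. The bundle contains a parallel link with probability at most $3\cdot3k/(9k^2)=1/k$. So it is deleted with probability at most $2/k$. By Markov's inequality, with probability at least $0.9$ at most $20N$ bundles are deleted. Then $\Lambda\ge3(k-20)N\ge kN$.

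(b) Fix a labeling of the blocks. A uniformly chosen one of the $3kN$ drawn links is distributed as a uniform edge of $\Gamma_r$ between independent uniform copies of its endpoints. Choosing a random copy of every vertex defines a random labeling of $\Gamma_r$. Hence the expected number of satisfied links is at most $3kN\cdot2^{-\gamma r}\le3N$.

The number of drawn bundles with a satisfied link is thus a sum of independent indicators with mean at most $3N$. By the Chernoff bound [7], it exceeds $18rN$ with probability at most $2^{-18rN}$. A union bound over the at most $7^{2rN}$ labelings proves the claim. ∎

### 4.3 Computational Complexity

We can now prove our main result.

**Theorem 4.** *There are absolute constants $c_1,c_2>0$ and $D_0$ such that the following holds for the undirected social optimum in every fixed dimension $D\ge D_0$.*

*(i) Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, there is no polynomial-time approximation with ratio $2-c_1\dfrac{\log K(D)}{K(D)}$.*

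*(ii) Unless $\mathsf P=\mathsf{NP}$, there is no polynomial-time approximation with ratio $2-K(D)^{-c_2}$.*

*Proof.* Let $h=6000$, so that $2h+14=12014$. Lemma 2 gives $\kappa=\lceil8^{-12014}K(D)\rceil$ suitable vectors in $\mathbb R^{D-12014}$. Given a wired block graph with at most $\kappa/54$ bundles per block, Lemma 4 and Theorem 1 produce a set $\mathcal P\subset\mathbb Q^D$ with
$$\begin{aligned}\mathrm{OPT}(\mathcal P)&\le M^2(W+4n)&&\text{in the YES case,}\\ \mathrm{OPT}(\mathcal P)&\ge M^2(2W-2\Delta)&&\text{if the wiring is }\Delta\text{-good.}\end{aligned}\tag{2}$$

(i) Apply Lemma 6 with $k=\lfloor\kappa/324\rfloor$, and wire the block graph at random. Here $n=2NQ$, so the event in Lemma 6(a) gives $W\ge kn/2$. In the YES case, with probability at least $0.9$,
$$\mathrm{OPT}(\mathcal P)\le M^2W(1+8/k).$$

In the NO case, the three events of Lemmas 5 and 6 hold together with probability at least $0.7$. Every vertex labeling then has agreement at most $54rN$. So the wiring is $\Delta$-good for
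$$\Delta=15Q\cdot54rN+5rn=410rn.$$
By (2), we get $\mathrm{OPT}(\mathcal P)\ge M^2W(2-1640r/k)$.

Both thresholds are known to the reduction, and their ratio is at least $2-(1640r+16)/k$. Any better approximation would distinguish the cases of Theorem 3 with bounded error. Since $k=\Theta(K(D))$ and $r=O(\log k)$, claim (i) follows.

(ii) Let $r$ be the largest integer with $54\cdot10^r\le\kappa$. Take $Q$ copies of every vertex of $\Gamma_r$, and replace each edge by all $Q^2$ links between the copies of its endpoints. At a left block, a bundle consists of the links to the $i$-th copies of the three neighbors given by $\xi$, $\xi+(1,\dots,1)$ and $\xi+(2,\dots,2)$. Every block has at most $5^rQ=10^r$ bundles.

Consider one complete bipartite graph with $Q$ blocks on each side, and regard the values themselves as labels. Its blocks contain $2Q^2$ vertices in total. A wiring with the properties of Lemma 5 exists, and exhaustive search finds it in time depending only on $r$.

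Use this wiring for each of the $\Lambda/Q^2$ edges of $\Gamma_r$, and sum its guarantees. Every vertex labeling then has at most $15Qa+10r\Lambda$ mutual pairs, and every $F$ receives at most $15\deg(F)+20r\Lambda$ pointers.

In the NO case we have $a\le2^{-\gamma r}\Lambda$. To see this, label each vertex of $\Gamma_r$ as a random member of a random copy. So the wiring is $\Delta$-good for
$$\Delta=W\big(15\cdot2^{-\gamma r}+20r\,2^{-r}\big).$$
Also $n\le2W/Q$, because $\deg(u)\ge Q$ for all $u$. The ratio of the thresholds in (2) is therefore at least $2-O(r2^{-\gamma r})$. As $2^r=\Theta(K(D)^{\log_{10}2})$ and $\log_{10}2>1/4$, this exceeds $2-K(D)^{-\gamma/4}$ for large $D$. The reduction is deterministic, which proves (ii). ∎

Together with Lemma 1, this identifies the best ratio that holds across all dimensions.

**Corollary 1.** *Unless $\mathsf P=\mathsf{NP}$, the smallest constant $\alpha$ such that the undirected social optimum has a polynomial-time $\alpha$-approximation in every fixed dimension is $\alpha=2$.*

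## 5 Conclusion

We compared selfish agents with a polynomial-time planner for undirected greedy routing. In large fixed dimension, the worst-case ratio of equilibria lies $\Theta(1/K(D))$ below 2. Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, no efficient planner guarantees a ratio more than $O(\log K(D)/K(D))$ below 2. In particular, the ratio of the algorithm of Lenzner and Machaira is then nearly optimal, even among algorithms that disregard stability.

We do not know whether the logarithmic factor can be removed. Our reduction also needs more than $10^4$ dimensions, so it leaves open whether the planar social optimum admits an approximation scheme.
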